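\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,cite}
\usepackage[text={150mm,220mm},centering]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vt}{\vartheta}

\begin{document}
\title{\textbf{Statistical inference from a single snapshot of a stochastic SIS epidemic on a connected graph of bounded degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study the stochastic SIS epidemic, or contact process, on a known connected graph of bounded degree, when the only observation is the set of infectious vertices at one fixed moment. We prove that on every infinite graph of this kind the law of that set determines the infection rate, the recovery rate and the initial distribution, provided that the initial states are independent with infection probabilities bounded away from $0$. The rates and the moment may be any positive numbers, and the graph needs no symmetry. For graphs with $n$ vertices, i.i.d.\ initial states and parameters in a compact box, we deduce that a least squares estimator attains the optimal rate $n^{-1/2}$, uniformly over the graph. At interior parameters it satisfies a central limit theorem (CLT) and a moderate deviation principle (MDP), which yield tests and confidence intervals.

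\section{Introduction}\label{section one}

This paper asks whether the rates of an epidemic can be recovered by looking at the population once. Let $G=(V,E)$ be a connected simple graph with degrees at most $\Delta$. The stochastic susceptible-infectious-susceptible (SIS) epidemic on $G$ is the Markov process $\{\eta_t\}_{t\geq0}$ on subsets of $V$ in which
\[
\eta_t\text{ jumps to }
\begin{cases}
\eta_t\setminus\{x\}\text{ at rate }\theta&\text{for }x\in\eta_t,\\
\eta_t\cup\{x\}\text{ at rate }\lambda\,|\{y\in\eta_t:y\sim x\}|&\text{for }x\notin\eta_t.
\end{cases}
\]
Here $\eta_t$ is the set of infectious vertices and $y\sim x$ means that $x,y$ are neighbours. The infection rate $\lambda>0$ and the recovery rate $\theta>0$ are unknown. See \cite{Lig} for background.

Bu and Xue \cite{BX} estimate both rates on a large complete graph, with infection rate $\lambda/n$ per edge, over a fixed interval $[0,T]$ and starting with everybody infectious. They use the number of vertices infectious at moment $T$ and the number that never recover during $[0,T]$. The law of large numbers for the first statistic gives one equation in two unknowns. The second statistic supplies the missing equation, but it requires every individual to be monitored throughout the interval.

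We keep $T$ fixed and the graph large, but observe only the snapshot $\eta_T$. No recovery or transmission is seen, and the initial set is not observed. We show that on connected graphs of bounded degree this is enough. The main difficulty is identifiability. The law of $\eta_T$ has no explicit form and satisfies no stationarity equation. Monotonicity does not compare two epidemics when one has both rates larger than the other, and there is no small parameter in which to expand. Our proof shows that the very small covariances between distant vertices determine $\theta/\lambda$.

The closest earlier work on snapshots is by Fiocco and van Zwet \cite{FZ}. They treat the supercritical process on $\mathbb Z^d$ started from one site, with $\theta=1$ known, and construct a consistent and asymptotically normal estimator of $\lambda$ as the observation time tends to infinity. Dettmer and Berg \cite{DB} study inference from independent samples of a steady state. Schlicke \cite{Sch} proves generic identifiability, up to the time scale, from a snapshot of a linear reaction-diffusion system. For the Ising model, where conditional probabilities are explicit, Ghosal and Mukherjee \cite{GM} estimate two parameters at rate $n^{-1/2}$ from one sample on graphs of bounded degree. We know of no earlier proof that a snapshot at an arbitrary fixed moment determines both SIS rates, even on $\mathbb Z$.

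\section{Main results and their applications}\label{section two}

Fix $T>0$ and $\Delta\geq2$. Throughout, the initial states are independent, with
\begin{equation}\label{init}
P(x\in\eta_0)=p_x,\qquad \inf_{x\in V}p_x>0 .
\end{equation}
The law of $\eta_T$ is described by the probabilities
\[
u(A)=P(\eta_T\cap A=\emptyset),\qquad A\subset V\text{ finite}.
\]

\begin{theorem}\label{thm id}
Let $G$ be infinite and connected, with degrees at most $\Delta$.
\begin{enumerate}
\item[(a)] Among all $\lambda,\theta>0$ and all $(p_x)_{x\in V}$ satisfying \eqref{init}, the law of $\eta_T$ determines $\lambda$, $\theta$ and $(p_x)_{x\in V}$.
\item[(b)] Let $p_x\equiv p\in(0,1]$. At every $(\lambda,\theta,p)$ and for every direction $(\dot\lambda,\dot\theta,\dot p)\neq0$, with $\dot p=0$ if $p=1$, some $u(A)$ has a nonzero directional derivative.
\end{enumerate}
\end{theorem}

The law of $\eta_T$ depends on $\lambda,\theta,T$ only through $\lambda T$ and $\theta T$. Hence the snapshot determines $\lambda/\theta$ even when the age of the epidemic is unknown.

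We turn to estimation. Let $G_n$ be any connected graph with $n$ vertices and degrees at most $\Delta$, and let $p_x\equiv p$. Two settings are treated together.

\textbf{Setting 1.} The density $p\in(0,1]$ is known and $\vt=(\lambda,\theta)$. The case $p=1$ is the initial condition of \cite{BX}.

\textbf{Setting 2.} The density $p\in(0,1)$ is unknown and $\vt=(\lambda,\theta,p)$.

In both settings $\vt$ ranges over a product $\Theta$ of nondegenerate compact intervals of allowed values, and we write $u(A;\vt)$ for $u(A)$. Given an integer $R$, let $\cA_n$ be the family of nonempty vertex sets of $G_n$ with diameter at most $R$. Put $X_A=1\{\eta_T\cap A=\emptyset\}$ and choose
\[
\hat\vt_n\in\operatorname*{argmin}_{\vt'\in\Theta}\sum_{A\in\cA_n}\bigl(X_A-u(A;\vt')\bigr)^2 .
\]

\begin{theorem}\label{thm rate}
There is $R_0=R_0(\Delta,T,\Theta,p)$, with no dependence on $p$ in Setting 2, having the following property. For each $R\geq R_0$ there are $c,C>0$ such that
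\[
P_\vt\bigl(|\hat\vt_n-\vt|>x\bigr)\leq Ce^{-cnx^2}
\]
for all $n\geq R_0$, all graphs $G_n$ as above, all $\vt\in\Theta$ and all $x>0$.
\end{theorem}

The order $n^{-1/2}$ cannot be improved even by observing the whole trajectory. Indeed, parameters at distance $\epsilon$ give trajectory laws with relative entropy at most $Cn\epsilon^2$, and Le Cam's two-point bound applies.

From now on $R\geq R_0$ is fixed. With $\nabla$ denoting the gradient in $\vt$, define
\[
M_n=\frac1n\sum_{A\in\cA_n}\nabla u(A;\vt)\nabla u(A;\vt)^{\mathsf T},\qquad
\Gamma_n=\frac1n\Cov_\vt\Bigl(\sum_{A\in\cA_n}X_A\nabla u(A;\vt)\Bigr),
\]
and $\Sigma_n(\vt)=M_n^{-1}\Gamma_nM_n^{-1}$. The graphs $G_n$ need not converge in any sense.

\begin{theorem}\label{thm clt}
For $n\geq R_0$, the eigenvalues of $\Sigma_n(\vt)$ are bounded away from $0$ and $\infty$, and the maps $\Sigma_n(\cdot)$ are equicontinuous. If $\vt$ is an interior point of $\Theta$, then $\sqrt n\,\Sigma_n(\vt)^{-1/2}(\hat\vt_n-\vt)$ converges in distribution to a standard Gaussian vector.
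\end{theorem}

For example, let $\sigma_{n,i}^2(\vt)$ be the $i$th diagonal entry of $\Sigma_n(\vt)$. At interior parameters, the test of $\lambda=\lambda_0$ with rejection region
\[
\bigl\{\sqrt n\,|\hat\lambda_n-\lambda_0|>1.96\,\sigma_{n,1}(\hat\vt_n)\bigr\}
\]
has asymptotic level about $0.05$. The other parameters are tested in the same way.

\begin{theorem}\label{thm mdp}
Let $\vt$ be an interior point of $\Theta$, and let $a_n/\sqrt n\to\infty$ and $a_n/n\to0$. For every coordinate $i$ and every $\epsilon>0$,
\[
\lim_{n\to\infty}\frac n{a_n^2}\log P_\vt\left(\frac{n|\hat\vt_{n,i}-\vt_i|}{a_n\sigma_{n,i}(\vt)}>\epsilon\right)=-\frac{\epsilon^2}2 .
\]
\end{theorem}

Thus, for $\alpha\in(1/2,1)$, the shrinking interval $\hat\lambda_n\pm n^{\alpha-1}$ misses $\lambda$ with probability
\[
\exp\bigl\{-(1+o(1))\,n^{2\alpha-1}/(2\sigma_{n,1}^2(\vt))\bigr\}.
\]

\begin{remark}
The probabilities $u(A;\vt)$ can be approximated by simulating an epidemic started from $A$; see \eqref{dual}. The radius $R_0$ comes from a compactness argument and is not explicit. We do not claim that $\Sigma_n$ is the smallest possible asymptotic covariance.
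\end{remark}

\section{Proofs of the statistical results}\label{section three}

Here we deduce Theorems \ref{thm rate}--\ref{thm mdp} from Theorem \ref{thm id}, and then outline the proof of the latter. We write $d$ for graph distance, $B(x,k)$ for a closed ball, and $x$ for the singleton $\{x\}$. Positive constants $c,C$ may change from line to line. They depend only on $\Delta$, $T$, bounds on the parameters, and fixed quantities such as $R$.

We first recall Harris' graphical representation \cite{Lig}. Each vertex carries a Poisson process of recovery marks with rate $\theta$, and each directed edge a Poisson process of arrows with rate $\lambda$. An \emph{open path} moves forward in time, may jump along arrows, and meets no recovery mark. Then $x\in\eta_t$ if and only if an open path joins $\eta_0\times\{0\}$ to $(x,t)$.

We regard an arrow as a mark located at its head, and the initial state of $x$ as a mark at $(x,0)$. The \emph{past} of a finite space-time set is the closure of the set of points from which an open path leads to it. It can be explored backwards by looking only at the marks located in it. The section $\xi^A_s$ at time $t-s$ of the past of $A\times\{t\}$ is an SIS epidemic started from $A$. Its generator is $\lambda\cB+\theta\cD$, where
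\[
\cB\varphi(A)=\sum_{x\in A}\ \sum_{y\sim x,\,y\notin A}[\varphi(A\cup y)-\varphi(A)],\qquad
\cD\varphi(A)=\sum_{x\in A}[\varphi(A\setminus x)-\varphi(A)].
\]
Therefore $u_t(A)=P(\eta_t\cap A=\emptyset)$ satisfies
\begin{equation}\label{dual}
u_t(A)=Eu_0(\xi^A_t),\qquad \partial_tu_t=(\lambda\cB+\theta\cD)u_t .
\end{equation}
Counting time-ordered chains of arrows gives
\begin{equation}\label{chain}
P(\xi^x\text{ reaches distance $k$ from $x$ by time }s)\leq(\lambda\Delta s)^k/k!\,.
\end{equation}
Define the \emph{size} $Z$ of a past as its total length plus its number of marks. Comparison with a Yule process shows that, for the past of $A\times\{t\}$ with $t\leq2T$,
\begin{equation}\label{size}
Ee^{cZ}\leq C^{|A|}.
\end{equation}
When $p_x\equiv p$, the likelihood of a past with its marks has the form
\[
\lambda^{k_1}\theta^{k_2}p^{k_3}(1-p)^{k_4}e^{-\lambda l_1-\theta l_2},\qquad k_i,l_i\leq CZ .
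\]
Hence a fixed function $\Phi$ of the marked past, bounded by a polynomial in $Z$, has a smooth expectation, and derivatives of order $j$ in $\vt$ satisfy
\begin{equation}\label{score}
|\partial^jE_\vt\Phi|\leq C_jE_\vt\bigl[Z^j|\Phi|\bigr].
\end{equation}
The same holds for functions of two independent pasts, with their sizes added.

We also need an inequality of van den Berg, H\"aggstr\"om and Kahn, which extends one of Belitsky, Ferrari, Konno and Liggett \cite{BFKL}.

\begin{proposition}[\cite{BHK}, Theorem 3.1 and (17)]\label{bhk}
In independent directed bond percolation, let $v(X)$ be the probability that a fixed source reaches no vertex of $X$. Then $v(X)v(Y)\leq v(X\cup Y)v(X\cap Y)$.
\end{proposition}

Consequently $v(X\cup Y)/v(Y)$ is increasing in $Y$. By time discretization, as in Section 3 of \cite{BHK}, this applies to the probability that a finite space-time set contains no infectious point. The source is joined to $(x,0)$ by a bond open with probability $p_x$.

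\begin{lemma}\label{uniform}
There is $R_0$ such that, for $R,n\geq R_0$ and $\vt,\vt'\in\Theta$,
\[
\sum_{A\in\cA_n}\bigl(u(A;\vt)-u(A;\vt')\bigr)^2\geq cn|\vt-\vt'|^2 .
\]
\end{lemma}

\begin{proof}
We claim that, for some $k$, every vertex $x$ of every $G_n$ with $n\geq k$ satisfies
\[
\sum_{A\subset B(x,k)}\bigl(u(A;\vt)-u(A;\vt')\bigr)^2\geq k^{-1}|\vt-\vt'|^2\qquad(\vt,\vt'\in\Theta).
\]
Otherwise take a counterexample for each $k$, with parameters $\vt_k\neq\vt_k'$. Along a subsequence, the rooted graphs converge locally to an infinite connected graph, and $\vt_k$, $\vt_k'$ and $(\vt_k-\vt_k')/|\vt_k-\vt'_k|$ converge. By \eqref{chain}--\eqref{score}, each $u(A;\cdot)$ converges in $C^1(\Theta)$ to its counterpart on the limit graph. Distinct limiting parameters contradict Theorem \ref{thm id}(a), and equal ones contradict Theorem \ref{thm id}(b).

Take $R_0=2k$ and sum over $x$. Each nonempty set is counted a bounded number of times.
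\end{proof}

\begin{lemma}\label{laplace}
Let $\Phi=\sum_{A\in\cA_n}b_AX_A$ with $|b_A|\leq C$. Then $\Var\Phi\leq Cn$ and
\[
\Bigl|\log Ee^{\tau(\Phi-E\Phi)}-\tfrac12\tau^2\Var\Phi\Bigr|\leq Cn|\tau|^3\qquad(|\tau|\leq1).
\]
\end{lemma}

\begin{proof}
Generate $\eta_0$ by starting from $V$ at time $-1$ and allowing only recoveries, at rate $-\log p$, during $[-1,0]$. Write $D_x\Psi(\eta)=\Psi(\eta\cup x)-\Psi(\eta\setminus x)$.

Suppose that $|D_x\Psi|\leq C$ for all $x$, and let $t\leq T$. Changing one state changes at most $e^{\lambda\Delta T}$ states at time $t$ in expectation. So the martingale $E[\Psi(\eta_t)\mid\eta_s]-E\Psi(\eta_t)$, $-1\leq s\leq t$, has bounded jumps, occurring at total rate at most $Cn$. Let $\mathcal M$ be its final value and $\langle\mathcal M\rangle$ its final predictable quadratic variation. Expanding the compensator of the exponential martingale gives
\begin{equation}\label{expm}
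E\Upsilon(\tau)=e^{O(n|\tau|^3)},\qquad \Upsilon(\tau):=e^{\tau\mathcal M-\tau^2\langle\mathcal M\rangle/2},\quad|\tau|\leq2 .
\end{equation}
Since $\langle\mathcal M\rangle\leq Cn$, we obtain $\Var\mathcal M\leq Cn$ and $Ee^{\tau\mathcal M}\leq e^{Cn\tau^2}$ for $|\tau|\leq 2$.

Now take $\Psi(\eta_T)=\Phi$ and $\Phi_s(\eta)=E[\Phi\mid\eta_s=\eta]$. If $\xi$ is the time $s$ section of the past of $A\times\{T\}$, then \eqref{chain} and \eqref{size} give
\[
|D_x\Phi_s|+\sum_y|D_yD_x\Phi_s|\leq C\sum_{A\in\cA_n}E\bigl[|\xi|;\,x\in\xi\bigr]\leq C .
\]
We have $\langle\mathcal M\rangle=\int_{-1}^T\sum_xc_s(x,\eta_s)(D_x\Phi_s(\eta_s))^2ds$, where $c_s$ is the flip rate. The integrand has bounded differences as a function of $\eta_s$. The preceding paragraph and Jensen's inequality thus give
\begin{equation}\label{qv}
Ee^{\sigma(\langle\mathcal M\rangle-\Var\Phi)}\leq e^{Cn\sigma^2}.
\end{equation}
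This is first obtained for small $|\sigma|$, and extends to all $\sigma$ because $\langle\mathcal M\rangle\leq Cn$.

For $0<|\tau|\leq1$ put $a=1+|\tau|$. Apply H\"older's inequality, with exponents $a$ and $a/|\tau|$, to
\[
e^{\tau\mathcal M}=\Upsilon(a\tau)^{1/a}e^{a\tau^2\langle\mathcal M\rangle/2},\qquad
\Upsilon(\tau/a)=(e^{\tau\mathcal M})^{1/a}e^{-\tau^2\langle\mathcal M\rangle/(2a^2)} .
\]
With \eqref{expm} and \eqref{qv}, these give the upper and the lower bound respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm rate}]
Put
\[
S(\vt')=\sum_{A\in\cA_n}(X_A-u(A;\vt))\,u(A;\vt'),\qquad \Xi=\sup_\Theta\bigl(|\nabla S|+|\nabla^2S|\bigr).
\]
Since $\Theta$ is a box of dimension at most $3$, we have $\Xi\leq C\sum_{|\alpha|\leq5}\int_\Theta|\partial^\alpha S|$. By \eqref{score}, Lemma \ref{laplace} applies to each $\partial^\alpha S(\vt')$, and these variables are bounded by $Cn$. Jensen's inequality gives $Ee^{\tau\Xi}\leq2e^{Cn\tau^2}$ for all $\tau\geq0$, so
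\begin{equation}\label{Xi}
P(\Xi>x)\leq2e^{-cx^2/n}.
\end{equation}
By Lemma \ref{uniform} and the definition of $\hat\vt_n$,
\[
cn|\hat\vt_n-\vt|^2\leq2\bigl(S(\hat\vt_n)-S(\vt)\bigr)\leq2\,\Xi\,|\hat\vt_n-\vt| .
\]
Hence $|\hat\vt_n-\vt|\leq C\Xi/n$, and \eqref{Xi} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm clt} and \ref{thm mdp}]
Lemmas \ref{uniform} and \ref{laplace} and \eqref{score} give $c\leq M_n\leq C$ and $\Gamma_n\leq C$ as quadratic forms. For a unit vector $e$, let $\Phi=\sum_AX_A\,e\cdot\nabla u(A;\vt)$. The derivative of $E_{\vt'}\Phi$ at $\vt'=\vt$ in direction $e$ is $ne^{\mathsf T}M_ne\geq cn$. It is also the covariance of $\Phi$ with the score of the whole graphical representation, whose variance is at most $Cn$. Thus $\Gamma_n\geq c$.

Each $\Cov_\vt(X_A,X_{A'})$ is uniformly Lipschitz in $\vt$. By \eqref{chain}, it decays faster than exponentially in $d(A,A')$. This proves equicontinuity.

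Let $\vt$ be interior. If $\hat\vt_n$ is interior too, expanding the first-order condition gives
\begin{equation}\label{linear}
\hat\vt_n-\vt=n^{-1}M_n^{-1}\nabla S(\vt)+O(\Xi^2/n^2).
\end{equation}
Otherwise $\Xi/n$ is bounded below, and \eqref{linear} still holds with a constant depending on $\vt$. Lemma \ref{laplace}, with $\tau$ of order $n^{-1/2}$, gives the CLT for the first term. With $\tau$ of order $a_n/n$, it gives the MDP for that term by the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}.

By \eqref{Xi}, the remainder is $O_P(1/n)$, and it exceeds $\epsilon a_n/n$ with probability at most $2e^{-c\epsilon a_n}$. Since $a_n^2/n=o(a_n)$, it affects neither limit.
\end{proof}

The idea behind Theorem \ref{thm id} is as follows. Let $N(A)$ be the covariance of the events that $A$ and a distant vertex $z$ are free of infection at moment $T$. At distances of order $r$, this covariance is tiny but grows in time at a rate of roughly $r$. Near a suitably chosen vertex, $N$ is therefore an approximate eigenfunction of $\cB+(\theta/\lambda)\cD$ with a large eigenvalue. If this held for two values of $\theta/\lambda$, subtraction would give an additional identity involving $\cD N$. In the limit $r\to\infty$, that identity contradicts the strict positive correlation of neighbouring vertices. The appendix gives the full proof.

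\appendix
\section{Proof of Theorem \ref{thm id}}

\subsection{Covariances with a fixed vertex}

Fix $z\in V$. For finite $A$ and $0\leq t\leq2T$, put
\[
N_t(A)=\Cov\bigl(1\{\eta_t\cap A=\emptyset\},1\{z\notin\eta_T\}\bigr).
\]
We write $N=N_T$. The function $N(A)=u(A\cup z)-u(A)u(z)$ is determined by the law of $\eta_T$. By Proposition \ref{bhk},
\begin{equation}\label{mono}
N_t(A)/u_t(A)\text{ is increasing in }A .
\end{equation}
For $t\geq T/2$ we have $u_t(x)\geq c$, and therefore
\begin{equation}\label{add}
u_t(A\cup x)\geq c\,u_t(A),\qquad N_t(A\cup x)\geq cN_t(A).
\end{equation}

Take independent graphical representations $\omega,\tilde\omega$. Let $\cC$ be the past of $(z,T)$ in $\tilde\omega$, and let $\cH$ be the event that $(z,T)$ is susceptible in $\tilde\omega$. Construct $\eta$ from $\omega$, and construct $\eta^-\subset\eta$ using only the $\omega$-open paths that avoid $\cC$.

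Using the marks of $\tilde\omega$ on $\cC$ and those of $\omega$ elsewhere produces a graphical representation with the original law. On $\cH$, its epidemic is $\eta^-$. Consequently
\begin{equation}\label{rep}
N_t(A)=P\bigl(\cH,\ \eta^-_t\cap A=\emptyset,\ \eta_t\cap A\neq\emptyset\bigr).
\end{equation}
In particular
\begin{equation}\label{sub}
N_t(A\cup A')\leq N_t(A)+N_t(A').
\end{equation}
Put $\zeta_t=\eta_t\setminus\eta_t^-$ on $\cH$ and $\zeta_t=\emptyset$ otherwise, so that $N_t(x)=P(x\in\zeta_t)$.

Let $j=d(x,z)$ and $0\leq t_0\leq\min(t,T)$. By \eqref{chain}, independence and the binomial theorem,
\begin{equation}\label{meet}
P\bigl(\text{the $\omega$-past of $(x,t)$ meets $\cC$ at a time}\geq t_0\bigr)\leq\frac{(\lambda\Delta(t+T-2t_0))^j}{j!}.
\end{equation}

\begin{lemma}\label{basic}
Let $t\leq2T$, $k=d(x,y)$ and $j=d(x,z)$.
\begin{enumerate}
\item[(a)] $P\bigl(\cH\text{ and, for some }s\leq t,\ (x,s)\in\cC\text{ or }x\in\zeta_s\bigr)\leq CN_t(x)$.
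\item[(b)] If $T/2\leq s\leq t$, then $N_t(x)\geq c^{k+1}\frac{(t-s)^k}{k!}N_s(y)$.
\item[(c)] If $t\geq3T/4$ and $k\geq1$, then $\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}N_s(y)\,ds\leq C^kN_t(x)$.
\item[(d)] If $t\geq3T/4$, then $c_0^{j+1}/j!\leq N_t(x)\leq C^j/j!$ for a constant $c_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
After $x$ first enters $\zeta$, it stays there until time $t$ if no further $\omega$-mark occurs at $x$. If $\cH$ holds and $\cC$ visits $x$ by time $t$, then $x\in\zeta_t$ provided that $x\in\eta_0$ and no $\omega$-mark occurs at $x$ during $(0,t]$. Both conditional probabilities are bounded below. This proves (a), and in particular $N_s(x)\leq CN_t(x)$ for $s\leq t$.

Let $y\sim x$. Suppose that the last $\omega$-mark at $x$ before $t$ is an arrow from $y$ at time $s$, and that the event in \eqref{rep} holds for $\{x,y\}$ just before $s$. Then $x\in\zeta_t$. Hence, by \eqref{add}, $N_t(x)\geq c\int_{T/2}^tN_s(y)\,ds$. Iteration along a geodesic gives, for $k\geq1$,
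\[
N_t(x)\geq c^k\int_{T/2}^t\frac{(t-s)^{k-1}}{(k-1)!}N_s(y)\,ds .
\]
Together with (a), this proves (b). It also proves (c), since the integral over $[0,T/2]$ is at most $Ct^kN_{T/2}(y)/k!$, which (b) controls.

Finally, (a) gives $N_{T/2}(z)\geq c$: it suffices that the only $\tilde\omega$-mark at $z$ in $(0,T]$ is a recovery before $T/2$. So (d) follows from (b) and from \eqref{meet} with $t_0=0$.
\end{proof}

As $z$ was arbitrary, part (d) shows that
\begin{equation}\label{strict}
u(\{x,y\})\geq u(x)u(y)+c_1\qquad(x\sim y),\qquad c_1:=c_0^2 .
\end{equation}

For $A\subset U\subset V$, let $F_t(A,U)$ be the event that no open path staying in $U$ joins $\eta_0\times\{0\}$ to $A\times\{t\}$. Let $q$ be the probability that the past of $A\times\{t\}$ leaves $U$. Both $F_t(A,U)$ and the event that this past stays in $U$ are decreasing, so Harris' inequality gives
\begin{equation}\label{inside}
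(1-q)P(F_t(A,U))\leq u_t(A)\leq P(F_t(A,U)).
\end{equation}

\begin{lemma}\label{mix}
There are finite constants $\epsilon_l$, $l\geq1$, tending to $0$, with the following property. If $\gamma_0,\ldots,\gamma_k$ is a geodesic, $A\subset\{\gamma_0,\ldots,\gamma_i\}$ and $A'\subset\{\gamma_{i+l},\ldots,\gamma_k\}$, then
\[
u(A)u(A')\leq u(A\cup A')\leq(1+\epsilon_l)u(A)u(A').
\]
\end{lemma}

\begin{proof}
The lower bound is Harris' inequality. Let $U=\{v:d(\gamma_0,v)<i+l/2\}$. The events $F_T(A,U)$ and $F_T(A',V\setminus U)$ are independent, and both exit probabilities are at most $\sum_{j\geq l/2}(\lambda\Delta T)^j/j!$. Thus \eqref{inside} proves the upper bound for large $l$. For the remaining $l$, remove a bounded number of vertices from $A'$ and use \eqref{add}.
\end{proof}

The next lemma complements \eqref{mono} with an upper bound. Its proof is at the end of the appendix.

\begin{lemma}\label{upper}
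Let $t\in[3T/4,2T]$, and let $\emptyset\neq A\subset U$ be finite sets such that the past of $A\times\{t\}$ leaves $U$ with probability at most $1/2$. For $v\notin U$, let $y(v)$ be a vertex of $A$ nearest to $v$. Then
\[
N_t(A)\leq u_t(A)\sum_{v\notin U}\frac{C^{d(v,A)}}{d(v,U)!}\,N_t(y(v))+P(\cH,\ \cC\text{ visits }U).
\]
\end{lemma}

\subsection{An approximate eigenfunction}

Put $\beta=\theta/\lambda$ and $L=\cB+\beta\cD$. We shall derive a contradiction in each of the following cases.

\textbf{Case I.} Another model satisfying \eqref{init}, denoted by primes, has the same law at moment $T$, and $\beta'\neq\beta$.

\textbf{Case II.} In the setting of Theorem \ref{thm id}(b), all $u(A)$ have zero derivative in a direction for which $\dot\beta\neq0$. In this case primed objects are copies of the unprimed ones.

Let $r\to\infty$ and set
\[
\ell=r\log r,\qquad h=r^{-7/8},\qquad b=\lceil r^{1/4}\rceil .
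\]
All estimates below are for large $r$. Take a geodesic ray $z=v_0,v_1,\ldots$, and let $x_0=v_i$ maximize $r^iN(v_i)$. By Lemma \ref{basic}(d), the maximum exists and is at least $ce^{cr}$, while $r^iN(v_i)\leq(Cr)^i/i!$. Hence
\[
cr\leq d(x_0,z)\leq Cr .
\]
Moreover $N(v_{i+k})\leq r^{-k}N(x_0)$, so Lemma \ref{basic}(b) gives $\frac{(crs)^k}{k!}N_{T-s}(x_0)\leq CN(x_0)$. Multiplying by $2^{-k}$ and summing, we obtain
\begin{equation}\label{growth}
N_{T-s}(x_0)\leq Ce^{-crs}N(x_0)\qquad(0\leq s\leq T/2).
\end{equation}
Since $N'=N$, the same holds in the primed model.

Fix $\delta\in(0,T/4]$ with $3\max(\lambda,\lambda')\Delta\delta\leq c_0/e$, where $c_0$ is valid for both models. Put $t_0=T-\delta$ and
\[
f_s(A)=E\,N_{t_0}\bigl(\xi^A_{\delta+s/\lambda}\bigr),\qquad\text{so that}\quad\partial_sf_s=Lf_s .
\]
Define $f'_s$ in the same way from the primed model. Call a nonempty set \emph{local} if it has $O(b)$ elements and lies within distance $O(\sqrt r)$ of $x_0$, with arbitrary fixed implied constants.

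\begin{lemma}\label{local}
In either model, for local $A$ and $|s|\leq h$:
\begin{enumerate}
\item[(a)] $f_s(A)=(1+O(e^{-cr}))N_{T+s/\lambda}(A)\geq e^{-C\ell}$.
\item[(b)] $|\partial_s\log f_s(A)|\leq C\ell$, $\ |\cD f_s(A)|\leq C|A|f_s(A)$, and
\[
\sum_{x\in A}\ \sum_{y\sim x,\,y\notin A}f_s(A\cup y)\leq C\ell f_s(A).
\]
\item[(c)] $P(\cH,\ \cC\text{ visits }U)\leq e^{-cr}f_s(A)$ if $U$ lies within distance $O(\sqrt r)$ of $x_0$.
\item[(d)] $f_s(A)=r^{O(1)}u(A)\sum_{y\in A}f_s(y)$, where $r^{O(1)}$ is a factor between $r^{-C}$ and $r^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=T+s/\lambda$, and let $\xi$ be the time $t_0$ section of the $\omega$-past of $A\times\{t\}$. Then $f_s(A)$ is the probability of
\begin{equation}\label{event}
\mathcal E=\{\cH,\ \eta^-_{t_0}\cap\xi=\emptyset,\ \eta_{t_0}\cap\xi\neq\emptyset\}.
\end{equation}
This event differs from that in \eqref{rep} only if the two pasts meet at a time at least $t_0$. By \eqref{meet}, Lemma \ref{basic}(d) and the choice of $\delta$, the probability of such a meeting is at most $Ce^{-cr}\sum_{x\in A}N_t(x)$. Since $N_t(x)\leq C^{|A|}N_t(A)$ for $x\in A$, this is $O(e^{-cr})N_t(A)$. Together with Lemma \ref{basic}(d), this proves (a).

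Let $J$ be the number of jumps of $\xi^A$ up to a time $a$, and $Q$ the integral of its total jump rate up to that time. Multiplying all rates by $1+\epsilon$ gives
\begin{equation}\label{scale}
E\varphi(\xi^A_{(1+\epsilon)a})=E\bigl[\varphi(\xi^A_a)(1+\epsilon)^Je^{-\epsilon Q}\bigr].
\end{equation}
Take $a=t-t_0$, and let $Z$ be the total size of the two pasts. Then $J+Q\leq CZ$. By \eqref{size} and (a),
\begin{equation}\label{tilt}
E[e^{cZ}\mid\mathcal E]\leq e^{C\ell},\qquad E[Z^k\mid\mathcal E]\leq C_k\ell^k .
\end{equation}
Differentiating \eqref{scale} proves the first bound in (b). The second follows from \eqref{add} and (a), and the third from the first and $\partial_sf_s=Lf_s$.

In particular, by \eqref{add}, the values of $f_s$ at neighbouring vertices differ by a factor at most $C\ell$. So all the numbers $f_s(A)$, for local $A$ and $|s|\leq h$, agree up to factors $e^{o(r)}$. For $v\in U$, Lemma \ref{basic}(a) and \eqref{chain} give
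\[
P(\cH,\ \cC\text{ visits }v)\leq CN_{t_0}(v)+(\lambda\Delta\delta)^{d(v,z)}/d(v,z)!\,.
\]
The last term is $O(e^{-cr})N(v)$. By Lemma \ref{basic}(b) and \eqref{growth},
\[
N_{t_0}(v)\leq e^{o(r)}N_{T-\delta/2}(x_0)\leq e^{-cr}N(x_0).
\]
Since $|U|\leq e^{o(r)}$, (c) follows.

By \eqref{dual} and \eqref{add}, $|\partial_t\log u_t(A)|\leq C|A|$. As $bh\to0$, we get $u_t(A)/u(A)\to1$. The lower bound in (d) now follows from \eqref{mono}. For the upper bound, apply Lemma \ref{upper} with $U$ the $j$-neighbourhood of $A$, where $j=\lceil\log r\rceil$. The exit probability is at most $|A|C^j/j!\leq1/2$. In the sum, the coefficient of each $N_t(y)$ is at most $\sum_{k>j}(C\Delta)^k/(k-j)!\leq r^C$. The remaining term is absorbed using (c).
\end{proof}

We now find a vertex at which both $f_s$ and $f_s'$ are close to the same exponential function of $s$.

\begin{lemma}\label{select}
There are a vertex $o$ with $d(o,x_0)\leq Cr^{3/8}$ and a number $\kappa\in[cr,C\ell]$ such that, for each fixed $k$ and all $A\subset B(o,k)$,
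\[
f_{\pm h}(A)\leq r^{C_k}e^{\pm\kappa h}f_0(A),\qquad f'_{\pm h}(A)\leq r^{C_k}e^{\pm\kappa h}f'_0(A).
\]
\end{lemma}

\begin{proof}
Let $x\in B(x_0,\sqrt r)$ and $s\in\{-h,0\}$. Let $\chi$ be the pure growth process with generator $\cB$ started from $x$. Up to the first time that $|\chi|=b$,
\[
f_{s+h-a}(\chi_a)\exp\Bigl\{\beta\int_0^a\frac{\cD f_{s+h-a'}}{f_{s+h-a'}}(\chi_{a'})\,da'\Bigr\},\qquad0\leq a\leq h,
\]
is a positive martingale. Its exponential factor is $e^{O(bh)}$. Under the law tilted by this stopped martingale, $\chi$ jumps at total rate at most $C\ell$, by Lemma \ref{local}(b). Since $\ell h=o(b)$, its size at time $h$ is less than $b$ with tilted probability tending to $1$. Thus
\[
f_{s+h}(x)=(1+o(1))\,E[f_s(\chi_h);\,|\chi_h|<b].
\]

Put $K(x,y)=E[u(\chi_h);\,y\in\chi_h,\ |\chi_h|<b]$. This kernel is the same for both models and vanishes if $d(x,y)>b$. By Lemma \ref{local}(d), the function $g_s=f_s+f'_s$ satisfies
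\[
g_{s+h}(x)=r^{O(1)}\sum_yK(x,y)g_s(y).
\]
Define $\alpha_+(x)=\log(g_h(x)/g_0(x))$ and $\alpha_-(x)=\log(g_0(x)/g_{-h}(x))$. Divide the relation for $s=0$ by that for $s=-h$. This shows that some $y\in B(x,b)$ has
\[
\alpha_-(y)\geq\alpha_+(x)-C_*\log r
\]
for a fixed constant $C_*$.

Start at $x_0$. Whenever the current vertex satisfies $\alpha_+(x)>\alpha_-(x)+(C_*+1)\log r$, move to such a $y$. Each move increases $\alpha_-$ by at least $\log r$. By \eqref{growth}, $\alpha_-(x_0)\geq crh$, while $\alpha_-\leq C\ell h$ by Lemma \ref{local}(b). The procedure therefore stops after at most $Crh$ moves, at a vertex $o$ with $d(o,x_0)\leq Crhb\leq Cr^{3/8}$.

Take $\kappa=\alpha_-(o)/h$. Since $f_0(o)/f'_0(o)\to1$, the assertion holds for $A=\{o\}$. For nonempty $A\subset B(o,k)$, Lemma \ref{local}(b), \eqref{add} and \eqref{sub} show that $f_s(A)/f_s(o)$ lies between $r^{-C_k}$ and $r^{C_k}$, and likewise for $f'$.
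\end{proof}

We write $\varphi=O(\epsilon_r)N$ if, for each fixed $k$, we have $|\varphi(A)|\leq C_k\epsilon_rN(A)$ for all $A\subset B(o,k)$. The notation $o(1)N$ is understood similarly. Put
\[
H=L/\kappa-1,\qquad H'=L'/\kappa-1,\qquad m=32 .
\]

\begin{lemma}\label{key}
For fixed $k$, $A\subset B(o,k)$ and $y$ adjacent to $A$, we have $N(A\cup y)\leq C_k\kappa N(A)$. Moreover, in both Case I and Case II,
\[
HN=o(1)N,\qquad H^{m-1}\cD N=o(1)N .
\]
\end{lemma}

\begin{proof}
Fix $k$ and a nonempty $A\subset B(o,k)$. Constants in this proof may depend on $k$. Let $E^*$ be expectation conditioned on the event \eqref{event} with $s=0$. Take $J,Q$ as in \eqref{scale} with $a=\delta$, and put
\[
W(s)=\Bigl(1+\frac s{\lambda\delta}\Bigr)^Je^{-sQ/(\lambda\delta)},\qquad Y=\frac{J-Q}{\lambda\delta}.
\]
Then $f_s(A)=f_0(A)E^*W(s)$, and $|\log W(s)-sY|\leq Cs^2J$ for $|s|\leq h$.

Since $h^2\ell\to0$, Jensen's inequality and \eqref{tilt} give $E^*e^{Ch^2J}\leq2$. By the Cauchy--Schwarz inequality and Lemma \ref{select},
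\[
E^*e^{\pm h(Y-\kappa)/2}\leq\bigl(2e^{\mp\kappa h}E^*W(\pm h)\bigr)^{1/2}\leq r^C .
\]
Put $w=h^{-1}\log r$ and $\Omega=1+|Y-\kappa|+\sqrt J$. As $\sqrt\ell\leq w$, it follows that $E^*\Omega^j\leq C_jw^j$ for every $j$.

The variable $\Pi_j=\partial_s^j(e^{-\kappa s}W(s))|_{s=0}$ is a linear combination of monomials $(Y-\kappa)^{i}J^{i'}$ with $i+2i'\leq j$. Hence $|\Pi_j|\leq C_j\Omega^j$. Moreover
\begin{equation}\label{Pi}
\kappa^jH^jf_0(A)=E[1_{\mathcal E}\Pi_j].
\end{equation}
Therefore $H^jf_0=O((w/\kappa)^j)N$, where $w/\kappa\leq Cr^{-1/8}\log r$.

Take $j=1$. The off-diagonal entries of $L$ are nonnegative, so we obtain the first assertion. Together with \eqref{add}, it shows that $H$, $H'$ and $\cD$ preserve each class $O(\epsilon_r)N$. Since $f_0-N=O(e^{-cr})N$, we get
\[
HN=o(1)N,\qquad H^mN=O(r^{-2})N .
\]
The same holds for $H'$.

In Case I, we have $H'-H=(\beta'-\beta)\cD/\kappa$, and so
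\[
\frac{\beta'-\beta}\kappa\sum_{j=0}^{m-1}(H')^j\cD H^{m-1-j}N=(H')^mN-H^mN=O(r^{-2})N .
\]
The summands with $j<m-1$ are $o(1)N$, and $\kappa r^{-2}\to0$. Thus $(H')^{m-1}\cD N=o(1)N$. Replacing $H'$ by $H$ costs $O(1/\kappa)N$.

In Case II, differentiate in the given direction with $o,\kappa,\delta$ held fixed. The variable $\Pi_m$ depends on the parameters through its coefficients and through $Y$, and $|\dot\Pi_m|\leq CZ\Omega^m$. By \eqref{score}, \eqref{tilt} and \eqref{Pi}, the derivative of $H^mf_0$ is
\[
O\bigl(\ell(w/\kappa)^m\bigr)N=O(r^{-2})N .
\]
The events defining $f_0(A)$ and $N(A)$ differ with probability $O(e^{-cr})N(A)$. Apply \eqref{score} to the difference of their indicators, separating $Z\leq r^2$ from $Z>r^2$. As $\dot N=0$ and $N(A)\geq e^{-C\ell}$, this gives $\dot f_0=O(e^{-cr})N$. The product rule now yields
\[
\frac{\dot\beta}\kappa\sum_{j=0}^{m-1}H^j\cD H^{m-1-j}N=O(r^{-2})N,
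\]
and we conclude as in Case I.
\end{proof}

\subsection{The limiting identities}

Pass to a subsequence of $r$ along which the rooted graphs $(G,o)$ converge locally, and identify their balls consistently with those of the limit graph. Write $\|A\|=\max_{x\in A}d(o,x)$. By Lemma \ref{key}, \eqref{add} and \eqref{sub}, we may also assume that
\[
\nu(A)=\lim\frac{N(A)}{\kappa^{\|A\|}N(o)}
\]
exists and is finite for every finite nonempty $A$, and that every $u(A)$ converges. We keep the notation $u(A)$ for the limit. It satisfies Proposition \ref{bhk}, \eqref{add}, \eqref{strict} and Lemma \ref{mix}.

Call $A$ \emph{admissible} if it has a unique vertex $x$ farthest from $o$, and $\nu(x)>0$. We call $x$ the \emph{tip} of $A$. Write $x\to y$ if $y\sim x$, $d(o,y)=d(o,x)+1$ and $\nu(y)>0$. For admissible $A$ with tip $x$, define
\[
\cT\varphi(A)=\sum_{y:\,x\to y}\varphi(A\cup y),\qquad
\cS\varphi(A)=\sum_{y:\,x\to y}\varphi((A\setminus x)\cup y).
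\]
Thus $\cT$ extends the tip, while $\cS$ moves it. Put $\tilde\nu=\cS\nu$.

\begin{lemma}\label{limit}
\begin{enumerate}
\item[(a)] If $A\subset A'$ are admissible with the same tip, then $0<\nu(A')\leq\nu(A)$ and $\nu(A)/u(A)\leq\nu(A')/u(A')$.
\item[(b)] If $o=\gamma_0\to\cdots\to\gamma_k$ and $A=\{\gamma_0,\ldots,\gamma_k\}$, then $\nu(A)\leq Cu(A)\nu(\gamma_k)$, with $C$ independent of the path and of $k$.
\item[(c)] On admissible sets, $\cT\nu=\nu$, $\ \nu\leq\tilde\nu\leq C\nu$ and $\cT\tilde\nu=\tilde\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{mono} and \eqref{sub}.

For (b), the path is a geodesic. Before passing to the limit, apply Lemma \ref{upper} with
\[
U=\bigcup_{i=0}^kB(\gamma_{k-i},j_0+i/4).
\]
By \eqref{chain}, the exit probability is at most $1/2$ for a large constant $j_0$ independent of $k$. Suppose that $y(v)=\gamma_k$ and $j=d(v,\gamma_k)$. Then
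\[
d(v,\gamma_{k-i})\geq\max(j,i-j)\geq j/2+i/4,
\]
so $d(v,U)\geq j/2-j_0$. The coefficient of $N(\gamma_k)$ in the sum is therefore bounded independently of $k$. The other $N(\gamma_i)$ have coefficients bounded in $r$, and they vanish in the limit after division by $\kappa^kN(o)$. The last term vanishes by Lemma \ref{local}(c).

For (c), suppose that $\varphi=O(1)N$ and that $\varphi(A)/(\kappa^{\|A\|}N(o))\to\bar\varphi(A)$ on admissible sets. In $\kappa^{-1}L\varphi(A)$, only the terms $\varphi(A\cup y)$ with $x\to y$ survive this normalization, by \eqref{sub}. Each occurs once, since $x$ is the only neighbour of $y$ in $A$. Hence the corresponding limit of $H\varphi$ is $(\cT-1)\bar\varphi$.

Lemma \ref{key} now gives $\cT\nu=\nu$. With (a) and \eqref{add}, this implies $\nu\leq\tilde\nu\leq C\nu$. Lemma \ref{key} also gives $(\cT-1)^{m-1}\psi=0$, where
\[
\psi(A)=\sum_{v\in A\setminus x}\nu(A\setminus v)-|A|\nu(A)
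\]
is the limit of $\cD N$. Using $\cT\nu=\nu$, we compute
\[
\cT\psi(A)=\sum_{v\in A\setminus x}\nu(A\setminus v)+\tilde\nu(A)-(|A|+1)\nu(A).
\]
So $(\cT-1)\psi=\tilde\nu-\nu$, and therefore $(\cT-1)^{m-2}\tilde\nu=0$. It follows that $j\mapsto\cT^j\tilde\nu(A)$ is a polynomial. Its values lie in $[0,C\nu(A)]$, so it is constant.
\end{proof}

\subsection{The contradiction}

Since $\cT\nu=\nu$ and $\nu(o)=1$, there is a random infinite path $o=\gamma_0\to\gamma_1\to\cdots$ whose initial segments have probabilities $\nu(\{\gamma_0,\ldots,\gamma_k\})$. In this subsection $P$ and $E$ refer to this path, and $E_k$ is conditional expectation given $\gamma_0,\ldots,\gamma_k$.

Put $A_k=\{\gamma_0,\ldots,\gamma_k\}$. For a set $I$ of nonnegative integers with finite complement, put $A_k^I=\{\gamma_j:j\in I,\ j\leq k\}$. We only consider $k$ with $[k,\infty)\subset I$.

By Proposition \ref{bhk}, the ratio $u(A_k^I)/u(A_k)$ decreases in $k$ to a limit $\Lambda(I)\in[1,C^{|I^c|}]$. By Lemma \ref{mix} with $l=1$,
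\begin{equation}\label{Lam}
c\,\frac{u(A_k^I)}{u(A_k)}\leq\Lambda(I)\leq\frac{u(A_k^I)}{u(A_k)} .
\end{equation}
By Lemma \ref{limit}(a) and (c), both $\nu(A_k^I)/\nu(A_k)$ and $\tilde\nu(A_k^I)/\nu(A_k)$ are bounded martingales. Write their limits as $\Lambda(I)\rho(I)$ and $\Lambda(I)\tilde\rho(I)$. By Lemma \ref{limit}, the variables $\rho(I)$ and $\tilde\rho(I)$ lie in $[c,C]$, and $\rho$ is increasing in $I$.

The function $\tilde\rho$ is increasing as well. Indeed, let $I\subset I'$, let $k$ be large and let $\gamma_k\to y$. Lemma \ref{limit}(a) and Proposition \ref{bhk} give
\[
\frac{\nu(A_{k-1}^{I'}\cup y)}{\nu(A_{k-1}^I\cup y)}\geq\frac{u(A_{k-1}^{I'}\cup y)}{u(A_{k-1}^I\cup y)}\geq\frac{u(A_{k-1}^{I'})}{u(A_{k-1}^I)} .
\]
So $\tilde\nu(A_k^{I'})/\tilde\nu(A_k^I)$ is at least the last ratio, which tends to $\Lambda(I')/\Lambda(I)$.

As $i\to\infty$, the variables $\rho([i,\infty))$ and $\tilde\rho([i,\infty))$ decrease to limits $\rho_\infty,\tilde\rho_\infty\geq c$. If $I\subset[i,\infty)$, then $\rho_\infty\leq\rho(I)\leq\rho([i,\infty))$. By \eqref{Lam},
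\[
\left|\frac{E_k[\Lambda(I)\rho(I)]}{E_k\Lambda(I)}-E_k\rho_\infty\right|\leq C\,E_k\bigl|\rho(I)-E_k\rho_\infty\bigr| .
\]
Since $k\geq i$ and $E_k\rho_\infty\to\rho_\infty$, the right side tends to $0$ in $L^1$ as $i\to\infty$, uniformly in $I$ and $k$. The same argument applies to $\tilde\rho$. Hence
\begin{equation}\label{asym}
\frac{\nu(A_k^I)}{\nu(A_k)}=(\rho_\infty+o_P(1))\,E_k\Lambda(I),\qquad
\frac{\tilde\nu(A_k^I)}{\nu(A_k)}=(\tilde\rho_\infty+o_P(1))\,E_k\Lambda(I).
\end{equation}

For $k>i$, define
\[
q_{i,k}=\frac{\nu(\{\gamma_i,\gamma_k\})}{\nu(\gamma_k)},\qquad
\tilde q_{i,k}=\frac{\tilde\nu(\{\gamma_i,\gamma_k\})}{\tilde\nu(\gamma_k)}
=\sum_{y:\,\gamma_k\to y}\frac{\nu(y)}{\tilde\nu(\gamma_k)}\,\frac{\nu(\{\gamma_i,y\})}{\nu(y)} .
\]
Both lie in $[0,1]$. Apply \eqref{asym} to $I=[k,\infty)$ and to $I'=\{i\}\cup I$. Lemma \ref{mix} gives $\Lambda(I')/\Lambda(I)\leq u(\gamma_i)+\epsilon_{k-i}$. So, as $i\to\infty$ with $k-i$ fixed,
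\begin{equation}\label{two}
E|q_{i,k}-\tilde q_{i,k}|\to0,\qquad E\bigl(q_{i,k}-u(\gamma_i)-\epsilon_{k-i}\bigr)_+\to0 .
\end{equation}

The weights $\nu(y)/\tilde\nu(\gamma_k)$ sum to $1$. By Lemma \ref{limit} and \eqref{add},
\[
P(\gamma_{k+1}=y\mid\gamma_0,\ldots,\gamma_k)=\frac{\nu(A_k\cup y)}{\nu(A_k)}
\geq\frac{u(A_k\cup y)\nu(y)}{Cu(A_k)\nu(\gamma_k)}\geq c\,\frac{\nu(y)}{\tilde\nu(\gamma_k)} .
\]
Fix $l$ with $\epsilon_l<c_1/2$, and put $e_{i,k}=E(q_{i,k}-u(\gamma_i)-\epsilon_l)_+$. Convexity of the positive part, the last display and \eqref{two} give
\[
e_{i,k}\leq Ce_{i,k+1}+o(1)\quad(i<k<i+l),\qquad e_{i,i+l}=o(1).
\]
Hence $e_{i,i+1}\to0$. On the other hand, Lemma \ref{limit}(a) and \eqref{strict} give
\[
q_{i,i+1}\geq\frac{u(\{\gamma_i,\gamma_{i+1}\})}{u(\gamma_{i+1})}\geq u(\gamma_i)+c_1,
\]
so $e_{i,i+1}\geq c_1/2$. This contradiction excludes Cases I and II.

\subsection{Completion of the proof}

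\begin{proof}[Proof of Theorem \ref{thm id}]
We return to the original graph. Let $P_s$ be the semigroup generated by $L$ on finite sets. We first observe that, if $|\varphi(A)|\leq C(1+|A|)$ and $P_{s_0}\varphi=0$ for some $s_0>0$, then $\varphi=0$. Indeed, by \eqref{scale} and the exponential moments of the size, $s\mapsto P_s\varphi(A)$ is analytic on $(0,\infty)$. Its derivatives $L^jP_{s_0}\varphi(A)$ at $s_0$ all vanish. So it is identically zero, and we let $s\downarrow0$.

(a) Suppose that two models have the same law at moment $T$. Since Case I is impossible, $\beta=\beta'$. Thus $P_{\lambda T}u_0=P_{\lambda'T}u_0'$. If, say, $\lambda\geq\lambda'$, the observation gives
\[
P_{(\lambda-\lambda')T}u_0=u_0' .
\]
The right side describes a product measure. If $\lambda>\lambda'$, the left side has strictly correlated neighbours, by \eqref{strict} at the corresponding positive time. Hence $\lambda=\lambda'$, $\theta=\theta'$ and $u_0=u_0'$.

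(b) Suppose that all the directional derivatives vanish. Since Case II is impossible, $\dot\beta=0$. Differentiating $P_{\lambda T}u_0$ and using the observation, we get
\[
\dot\lambda T\,Lu_0+\dot u_0=0,\qquad\text{where }u_0(A)=(1-p)^{|A|}.
\]
If $p=1$, then $\dot u_0=0$ and $Lu_0(x)=\beta$, so $\dot\lambda=0$. If $p<1$, choose $x\sim y$ and apply the functional
\[
\varphi\mapsto\varphi(\{x,y\})-(1-p)(\varphi(x)+\varphi(y)).
\]
It sends $\dot u_0$ and $\cD u_0$ to $0$, and $\cB u_0$ to $2p(1-p)^2$. Again $\dot\lambda=0$. In either case $\dot\theta=\dot p=0$ follows.
\end{proof}

It remains to prove Lemma \ref{upper}. Its proof uses only \eqref{rep}, \eqref{inside} and Lemma \ref{basic}, together with the multivariate Mecke formula \cite[Theorem 4.4]{LP}. That formula says that, for a Poisson process $\omega$ with intensity $\mu$ and a nonnegative function $g$, the expected sum of $g(a_1,\ldots,a_k,\omega\setminus\{a_1,\ldots,a_k\})$ over tuples of distinct points of $\omega$ equals $\int Eg(a_1,\ldots,a_k,\omega)\,d\mu^{\otimes k}$.

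\begin{proof}[Proof of Lemma \ref{upper}]
Call a space-time point \emph{clean} if its $\omega$-past does not visit $U$. Let $\mathcal G_v(s)$ be the event that $\cH$ holds and that, for some $s'<s$, either $(v,s')\in\cC$, or $(v,s')$ is clean and $v\in\zeta_{s'}$.

This event is determined by $\tilde\omega$ and the $\omega$-marks located outside $U$. The event $F=F_t(A,U)$ is determined by the $\omega$-marks located in $U$. By independence, \eqref{inside} and Lemma \ref{basic}(a),
\begin{equation}\label{indep}
P(F\cap\mathcal G_v(s))\leq Cu_t(A)N_s(v).
\end{equation}

Suppose that the event in \eqref{rep} occurs and that $\cC$ does not visit $U$. Then $F$ occurs. Take an open path from $\eta_0\times\{0\}$ to $A\times\{t\}$. It meets $\cC$, and it must later leave the vertex where it does so. Hence there is a last arrow of the path, say from $v$ to $v'$ at time $s$, for which $\mathcal G_v(s)$ holds. Necessarily $v\notin U$.

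From $(v',s)$ onwards the path avoids $\cC$. Since $\eta^-_t\cap A=\emptyset$, it follows that $v'\in\zeta_s$. If $(v',s)$ were clean, then $v'\notin U$, and the next arrow of the path would contradict our choice. So some open path leads from $U$ to $(v',s)$.

Put $j=d(v,U)-1$ and $k=d(v,A)$. We have found two disjoint time-ordered chains of arrows:
\begin{itemize}
\item $j$ arrows before time $s$, ending at $v$ or at a neighbour of $v$, none of whose heads is clean;
\item $k$ arrows starting from $v$ at time $s$ and ending before time $t$.
\end{itemize}
Delete these arrows. The decreasing event $F$ still occurs. So does $\mathcal G_v(s)$, because the past of a clean point before time $s$ contains only clean points before time $s$, and hence none of the deleted marks.

By the Mecke formula and \eqref{indep}, the probability of the event under consideration is therefore at most
\[
Cu_t(A)\sum_{v\notin U}\frac{(\lambda\Delta t)^j}{j!}\,(\lambda\Delta)^k\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,N_s(v)\,ds .
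\]
By Lemma \ref{basic}(c), the integral is at most $C^kN_t(y(v))$. Since $j+1=d(v,U)\leq k$, this is the required bound.
\end{proof}

\end{document}
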